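# Convergence of normal cone operators and an Attouch theorem for quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a quasiconvex counterpart of Attouch's theorem on the convergence of subdifferentials. Consider a sequence of lower semicontinuous quasiconvex functions on a separable reflexive Banach space. Their normal cone operators converge graphically to a quasimonotone operator $T$ that is maximal for inclusion if and only if every subsequence has a further subsequence that, after increasing changes of scale, Mosco converges to a real-valued function with normal cone operator $T$ and with no local minimizer other than a strict global one. No continuity, solidity or coercivity is required. Subsequences can always be dispensed with exactly when $T$ determines the sublevel sets of the limit, and the equivalence fails in every nonreflexive space. If the limit is convex, lower semicontinuous, densely defined and not a function of a single linear functional, we prove in every Banach space that its subgradients are limits of normals if and only if the whole sequence, suitably rescaled, slice converges to it.

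**Mathematics Subject Classification (2010):** 47H05, 47H04, 49J45, 49J53, 26B25.

**Keywords:** Quasiconvex function, normal cone operator, maximal quasimonotone operator, Attouch theorem, Mosco convergence, slice convergence.

## 1. Introduction

Three classical theorems tie lower semicontinuous convex functions to their subdifferentials. Subdifferentials are maximal monotone, and every maximal cyclically monotone operator is a subdifferential. Finally, by Attouch's theorem [1], in a reflexive space Mosco convergence of the functions is equivalent, up to additive constants, to graph convergence of the subdifferentials. The third theorem underlies the approximation theory of convex variational problems. It was extended to all Banach spaces by means of slice convergence [2] and to primal lower nice functions [16]. In finite dimensions there is also a version involving only the least norms of the subgradients [11].

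For a quasiconvex function the subdifferential is replaced by the normal cone to the sublevel sets, or by its adjusted version [5]. Maximality of quasimonotone operators was studied in [4], in [8], and by Bianchi, Hadjisavvas and Pini [6]. For lower semicontinuous solid quasiconvex functions, and under a condition on the minimizers, the latter authors proved that the adjusted operator is maximal in the interior of its effective domain and is cone upper semicontinuous. De Pascale and Pegon [12] have recently obtained the integration theorem in separable Banach spaces, and have described the maximal cyclically quasimonotone operators in finite dimensions.

To our knowledge, the third theorem has had no quasiconvex counterpart. Stability of quasimonotone variational inequalities is treated in [3]. The closest results leading from normals back to functions belong to revealed preference theory. Mas-Colell [13, 14] showed that Lipschitzian preferences over finitely many goods are determined by demand and can be approximated from finitely many observations. Related results for binary comparisons in locally compact spaces are given in [9].

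The convex proof does not carry over. It rests on an integration formula, whereas even a maximal normal cone operator need not determine the sublevel sets of the function (see [12, 13]). Moreover, in infinite dimensions Mosco convergence has no general compactness property, and the sublevel sets of the usual energies have empty interior.

In this work we show that maximality of the limit operator supplies the missing compactness. In a separable reflexive space, graph convergence of the normal cone operators of lower semicontinuous quasiconvex functions to a maximal quasimonotone operator forces the functions, suitably rescaled, to have Mosco convergent subsequences whose limits generate that operator. Together with its converse, this is Theorem 3.4. Our second main result, Theorem 4.3, concerns a lower semicontinuous convex limit which is densely defined and is not a function of a single linear functional. It shows, in any Banach space, that convergence of the *directions* of the subgradients is enough for convergence of the whole sequence after rescaling. The limit may be nowhere continuous.

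Section 2 fixes the notation and collects three lemmas. Section 3 contains the theorem for maximal limits, a criterion for convergence of the whole sequence, and a test in terms of minimizers over balls. Section 4 treats convex limits and shows that reflexivity is necessary in Theorem 3.4.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, and $K\subseteq X$ is nonempty, closed and convex. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$. The normal cone to a convex set $S$ at $x\in S$ is
$$N_S(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0\ \ \forall y\in S\}.$$

We denote by $\mathcal Q(K)$ the class of lower semicontinuous (lsc) quasiconvex functions $f:X\to\mathbb R\cup\{+\infty\}$ with $\emptyset\ne\operatorname{dom}f\subseteq K$. For $x\in\operatorname{dom}f$ put
$$S_f(x)=\{y:f(y)\le f(x)\},\qquad S_f^<(x)=\{y:f(y)<f(x)\}.$$
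The *adjusted sublevel set* is $S^a_f(x)=S_f(x)$ if $x$ minimizes $f$, and otherwise
$$S_f^a(x)=\{y\in S_f(x):\operatorname{dist}(y,S_f^<(x))\le\operatorname{dist}(x,S_f^<(x))\}.$$
The *normal cone operator* and the *adjusted normal cone operator* are
$$N_f(x)=N_{S_f(x)}(x),\qquad N_f^a(x)=N_{S_f^a(x)}(x),$$
with empty values outside $\operatorname{dom}f$. We identify operators with their graphs, so that $N_f\subseteq N_f^a$. Note that
$$N_{S_f(y)}(z)\subseteq N_f(z)\quad\text{for all }z\in S_f(y).\tag{2.1}$$
If $x\in\operatorname{dom}f$ is not a local minimizer, then $S_f^a(x)=\overline{S_f^<(x)}$.

Let $\mathcal E(K)$ be the class of all $g\in\mathcal Q(K)$ such that $\operatorname{dom}g=K$ and $S_g(x)=\{x\}$ at every local minimizer $x\in K$. For $K=X$ these are the *essentially non-satiated* functions of [12]. For $g\in\mathcal E(K)$ and $x\in K$ we have
$$S_g(x)=\overline{S_g^<(x)}\quad\text{or}\quad S_g(x)=\{x\},\tag{2.2}$$
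and so $N_g=N_g^a$. Finiteness on $K$ does not entail continuity. For instance, if $f$ is lsc, convex, densely defined and has at most one minimizer, then $\arctan f\in\mathcal E(X)$, where $\arctan(+\infty)=\pi/2$.

The *quasimonotone polar* of $T:X\rightrightarrows X^*$ is
$$T^\nu(x)=\{x^*:\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\le0\ \ \forall (y,y^*)\in T\},$$
and $T$ is *quasimonotone* if $T\subseteq T^\nu$. The operator $N_f^a$ is quasimonotone [5]. We call $T$ *maximal quasimonotone on $K$* if $\operatorname{dom}T\subseteq K$ and $T(x)=T^\nu(x)$ for all $x\in K$. Such an operator has a closed graph containing $K\times\{0\}$. For $K=X$ this is maximality for inclusion, as in [8]. It agrees with the notion of [6] for cone-valued operators having a nonzero value at every point.

Given operators $T_n$, let $\operatorname{Li}T_n$ be the set of strong limits of sequences $(x_n,x_n^*)$ that belong to $T_n$ for large $n$. This set is closed, and we call such sequences *approximants* of their limit. Let $\operatorname{Ls}T_n$ be the set of limits of sequences $(x_k,x_k^*)\in T_{n_k}$, where $n_k\to\infty$, in the $s\times w^*$ or in the $w\times s$ topology. We say that $T_n$ *converges graphically* to $T$ if $\operatorname{Li}T_n=\operatorname{Ls}T_n=T$. This implies Painlevé–Kuratowski convergence of the graphs.

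A *rescaling* is a continuous strictly increasing function $\varphi:\mathbb R\to\mathbb R$, extended by $\varphi(+\infty)=+\infty$. Composition with a rescaling changes neither the sets $S_f(x)$ nor the normal cone operators.

Functions $g_n$ *Mosco converge* to $g$ if, for every $x\in X$,

**(M1)** there are $x_n\to x$ with $\limsup g_n(x_n)\le g(x)$;

**(M2)** $\liminf g_n(x_n)\ge g(x)$ whenever $x_n\rightharpoonup x$.

If (M2) is required only for $x_n\to x$, one obtains $\Gamma$-convergence. On a separable space every sequence of functions has a $\Gamma$-convergent subsequence, and the limit is lsc [10, Theorem 8.5 and Proposition 6.8].

If $g$ is proper, lsc and convex, we say that $g_n$ *slice converges* to $g$ if (M1) holds together with

**(S)** $\liminf\,(g_n(x_n)-\ell(x_n))\ge0$ for every bounded sequence $(x_n)$ and every continuous affine function $\ell\le g$.

By separation, (S) is the usual requirement that a bounded convex set at positive distance from the epigraph of $g$ eventually stay away from the epigraphs of the $g_n$. It implies (M2), and is equivalent to (M2) in reflexive spaces. All these convergences pass to subsequences.

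**Lemma 2.1.** *Let $f_n\in\mathcal Q(X)$ and $T\subseteq\operatorname{Li}N_{f_n}$.*

i) *Let $(z_n,z_n^*)\in N_{f_n}$ be approximants of $(z,z^*)\in T$. If $(x_n)$ is bounded and $\liminf\langle z^*,x_n-z\rangle>0$, then $f_n(z_n)<f_n(x_n)$ for large $n$.*

ii) $\operatorname{Ls}N^a_{f_n}\subseteq T^\nu$.

*Proof.* In i) we have $\langle z_n^*,x_n-z_n\rangle>0$ for large $n$, so $x_n\notin S_{f_n}(z_n)$. For ii), write the quasimonotonicity inequality of $N^a_{f_{n_k}}$ for a sequence defining a point of $\operatorname{Ls}N^a_{f_n}$ and for approximants of a point of $T$. In each pairing one factor converges strongly and the other is bounded and converges weakly or weakly$^*$. We can therefore pass to the limit. □

We shall use the Brøndsted–Rockafellar theorem [7] in the following form. Let $f$ be proper, lsc and convex, let $x\in\operatorname{dom}f$ and $\eta,\delta>0$, and suppose that $f\ge f(x)+\langle x^*,\cdot-x\rangle-\eta$. Then some $(z,z^*)\in\partial f$ satisfies $\|z-x\|\le\eta/\delta$ and $\|z^*-x^*\|\le\delta$.

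**Lemma 2.2.** *Let $f\in\mathcal Q(X)$, $y\in\operatorname{dom}f$ and $0<\varepsilon<1$. If $\langle x^*,w-y\rangle\le\varepsilon^2$ for all $w\in S_f(y)\cap\overline B(y,1)$, then there is $(z,z^*)\in N_f$ with $\|z-y\|\le\varepsilon$ and $\|z^*-x^*\|\le\varepsilon$.*

*Proof.* Apply the Brøndsted–Rockafellar theorem to the indicator function of $S_f(y)\cap\overline B(y,1)$. The resulting point $z$ is interior to the ball, so $z^*$ is normal to the whole convex set $S_f(y)$. Now use (2.1). □

**Lemma 2.3.** *For each $j\geq1$ let $t_j\in\mathbb R$, and let $\lambda_{j,n}\in\mathbb R$ be defined for large $n$. Suppose that $t_i<t_j$ implies $\lambda_{i,n}<\lambda_{j,n}$ for large $n$. Then there are rescalings $\varphi_n\ge\inf_jt_j$ such that $\varphi_n(\lambda_{j,n})\to t_j$ for every $j$.*

*Proof.* Choose $J(n)\to\infty$ so slowly that, for large $n$, the implication holds for all $i,j\le J(n)$. Then $\lambda_{j,n}\mapsto t_j$, $j\le J(n)$, is a well defined nondecreasing function on a finite set. Extend it continuously to $\mathbb R$, affinely between consecutive points and by constants on the two remaining half-lines. Adding $(\pi/2+\arctan)/n$ gives $\varphi_n$. □

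## 3. Convergence to a maximal quasimonotone operator

We begin with a lemma of Bishop–Phelps type, which takes the place of solidity.

**Lemma 3.1.** *Let $S\subseteq X$ be closed and convex, $y\in S$ and $x\notin S$. There is $z_0\in\,]x,y]$ such that every neighborhood of $z_0$ contains a point $z\in S$ with $\langle z^*,x-z\rangle>0$ for some $z^*\in N_S(z)$.*

*Proof.* Let $z_0$ be the point of $S\cap[x,y]$ closest to $x$. For $0<\delta<1$, the point $w=z_0+\delta(x-z_0)$ is not in $S$. By Ekeland's principle there is $z\in S$, with $\|w-z\|\le\|w-z_0\|$, which minimizes $\|w-\cdot\|+\frac12\|\cdot-z\|$ on $S$. The subdifferential sum rule gives $z^*\in N_S(z)$ with $\langle z^*,w-z\rangle\ge\frac12\|w-z\|$. Hence
$$0<\langle z^*,w-z\rangle=(1-\delta)\langle z^*,z_0-z\rangle+\delta\langle z^*,x-z\rangle\le\delta\langle z^*,x-z\rangle.$$
Finally, $\|z-z_0\|\le2\delta\|x-z_0\|$. □

Part ii) of the next proposition is a version of [6, Theorem 4.4] without solidity. In finite dimensions and for $K=X$, the last assertion is contained in [12, Theorem A].

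**Proposition 3.2.** *Let $f\in\mathcal Q(X)$, and suppose that $x\in\operatorname{dom}f$ is not a local minimizer. Then:*

i) *there are pairs $(z,z^*)\in N_f$ with $\langle z^*,x-z\rangle>0$ and $z$ arbitrarily close to $x$;*

ii) $(N_f)^\nu(x)=N_f^a(x)$;

iii) *$\{x\}\times N_f^a(x)$ is contained in the strong closure of $N_f$.*

*In particular, $N_g$ is maximal quasimonotone on $K$ for every $g\in\mathcal E(K)$.*

*Proof.* i) Apply Lemma 3.1 to $S=S_f(y)$, with $y\in S_f^<(x)$ close to $x$, and use (2.1).

ii) The inclusion $\supseteq$ holds because $N_f^a$ is quasimonotone. If $x^*\notin N_f^a(x)$, there is $y\in S_f^<(x)$ with $\langle x^*,y-x\rangle>0$. Apply Lemma 3.1 to $S_f(y)$. Since $\langle x^*,z_0-x\rangle>0$, we obtain $(z,z^*)\in N_f$ for which both $\langle x^*,z-x\rangle$ and $\langle z^*,x-z\rangle$ are positive. Thus $x^*\notin(N_f)^\nu(x)$.

iii) Let $x^*\in N_f^a(x)$ and $y\in S_f^<(x)$. For $w\in S_f(y)$ we have $\langle x^*,w-y\rangle\le\|x^*\|\|x-y\|$. Let $y\to x$ and apply Lemma 2.2.

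The last assertion follows from ii) and (2.2), since $N_g(x)=X^*$ when $S_g(x)=\{x\}$. □

The passage from functions to operators is the easier direction, and its first step is the classical argument for convex sets. It singles out the adjusted operator as the correct limit.

**Theorem 3.3.** *Let $X$ be reflexive and $f,f_n\in\mathcal Q(X)$. Suppose that $\varphi_n\circ f_n$ Mosco converges to $f$ for some rescalings $\varphi_n$. Then $N_f\subseteq\operatorname{Li}N_{f_n}$, and*
$$(\operatorname{Li}N_{f_n})(x)=(\operatorname{Ls}N^a_{f_n})(x)=N_f^a(x)$$
*at every $x\in\operatorname{dom}f$ which is not a local minimizer.*

*Proof.* Let $(x,x^*)\in N_f$, and take $x_n\to x$ as in (M1). For large $n$ we have $x_n\in\operatorname{dom}f_n$, and we set
$$\eta_n=\sup\{\langle x^*,w-x_n\rangle:w\in S_{f_n}(x_n)\cap\overline B(x_n,1)\}\geq 0.\tag{3.1}$$
Suppose that $\eta_n\not\to0$. By reflexivity there are, along a subsequence, points $w_n\in S_{f_n}(x_n)$ with $w_n\rightharpoonup w$ and $\langle x^*,w-x\rangle>0$. But (M2) gives $f(w)\le f(x)$, a contradiction. So $\eta_n\to0$, and Lemma 2.2 yields $(x,x^*)\in\operatorname{Li}N_{f_n}$.

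If $x$ is not a local minimizer, Proposition 3.2 and Lemma 2.1 now give
$$N_f^a(x)\subseteq(\operatorname{Li}N_{f_n})(x)\subseteq(\operatorname{Ls}N^a_{f_n})(x)\subseteq(N_f)^\nu(x)=N_f^a(x).\qquad\square$$

We can now prove the first main result. In condition (a) the limit is not assumed to be a normal cone operator, and nothing is assumed about the values of the $f_n$.

**Theorem 3.4.** *Let $X$ be separable and reflexive, $f_n\in\mathcal Q(K)$ and $T:X\rightrightarrows X^*$. The following are equivalent:*

(a) *$T$ is maximal quasimonotone on $K$ and $T\subseteq\operatorname{Li}N_{f_n}$;*

(b) *every subsequence of $(f_n)$ has a further subsequence $(f_{n_k})$ such that, for suitable rescalings $\varphi_k$, the functions $\varphi_k\circ f_{n_k}$ Mosco converge to some $g\in\mathcal E(K)$ with $N_g=T$.*

*In this case both $N_{f_n}$ and $N^a_{f_n}$ converge graphically to $T$.*

*Proof.* The last assertion follows from (a) and Lemma 2.1 ii), because $K$ is weakly closed.

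Assume (b). Then $T$ is maximal on $K$ by Proposition 3.2. If a point of $T$ were not in $\operatorname{Li}N_{f_n}$, its distance from $N_{f_n}$ would be bounded away from zero along a subsequence. This contradicts Theorem 3.3, applied to a further subsequence.

Assume (a). This condition is inherited by subsequences, so it suffices to extract one subsequence with the required properties.

*Step 1: the rescalings.* Let $D$ be a countable dense subset of $T$, which exists because $X^*$ is separable. Fix a countable family of closed balls whose interiors form a base of $X$. Enumerate the triples $(y_j,y_j^*,B_j)$, $j\ge1$, in which $(y_j,y_j^*)\in D$, the ball $B_j$ belongs to this family, and
$$\inf_{x\in B_j}\langle y_j^*,x-y_j\rangle>0.$$
Choose approximants $(y_{j,n},y_{j,n}^*)\in N_{f_n}$ of $(y_j,y_j^*)$. Since $f_n$ is weakly lsc, it attains its infimum $\mu_{j,n}\in\mathbb R\cup\{+\infty\}$ on $B_j$. By Lemma 2.1 i), for each $j$ we have $f_n(y_{j,n})<\mu_{j,n}$ for large $n$.

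For these $n$, choose a continuous nondecreasing $\theta_{j,n}:\mathbb R\to[0,1]$ that vanishes at $f_n(y_{j,n})$ and equals $1$ on $[\mu_{j,n},+\infty[$. For the other $n$, put $\theta_{j,n}=0$. Define
$$\varphi_n(t)=\arctan t+\sum_j2^{-j}\theta_{j,n}(t)\quad(t\in\mathbb R),\qquad g_n=\varphi_n\circ f_n.$$
Each $\varphi_n$ is a rescaling, and $|g_n|\le3$ on $\operatorname{dom}f_n$. For each $j$ and for large $n$,
$$g_n\ge g_n(y_{j,n})+2^{-j}\quad\text{on }B_j.\tag{3.2}$$

Pass to a subsequence along which $g_n$ $\Gamma$-converges to a lsc function $g$. Taking convex combinations of the sequences in (M1), we see that $g$ is quasiconvex. Clearly $g=+\infty$ outside $K$. Since $K\times\{0\}\subseteq T$, every point of $K$ is a limit of points of $\operatorname{dom}f_n$, so $|g|\le3$ on $K$.

Let $(y,y^*)\in D$ and $\langle y^*,x-y\rangle>0$. For some $j$ we have $(y,y^*)=(y_j,y_j^*)$ and $x\in\operatorname{int}B_j$. Evaluating (3.2) along a sequence given by (M1) at $x$, we get $g(x)\ge g(y)+2^{-j}$. Therefore
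$$(y,y^*)\in D,\quad\langle y^*,x-y\rangle>0\quad\Longrightarrow\quad g(y)<g(x).\tag{3.3}$$

*Step 2: $g\in\mathcal E(K)$.* Suppose that $x\in K$ is a local minimizer with $S_g(x)\ne\{x\}$. Let $A=\overline{S_g^<(x)}$ if this set is nonempty. Otherwise let $A$ consist of one point of $S_g(x)\setminus\{x\}$. In both cases $A$ is nonempty, closed and convex, and
$$S_g^<(x)\subseteq A\subseteq S_g(x)\setminus\{x\}.$$
By strict separation there are $x^*\in X^*$ and a point $w$, on a segment joining $A$ to $x$, such that
$$\sup_{y\in A}\langle x^*,y\rangle<\langle x^*,w\rangle<\langle x^*,x\rangle.$$
In particular $g(w)\le g(x)$ and $w\in K\setminus A$.

If $(y,y^*)\in D$ and $\langle y^*,w-y\rangle>0$, then (3.3) gives $y\in A$, whence $\langle x^*,y-w\rangle<0$. Since $D$ is dense in $T$, it follows that $x^*\in T^\nu(w)=T(w)$. We can therefore choose $(y,y^*)\in D$ so close to $(w,x^*)$ that $y\notin A$ and $\langle y^*,x-y\rangle>0$. This contradicts (3.3).

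*Step 3: $N_g=T$.* By (3.3), $D\subseteq N_g$. By Step 2 and Proposition 3.2, $N_g$ is maximal on $K$, hence closed. Thus $T\subseteq N_g$, and the maximality of $T$ gives equality.

*Step 4: Mosco convergence.* Let $x_n\rightharpoonup x$. If $x\notin K$, then $g_n(x_n)=+\infty$ for large $n$. Suppose that $x\in K$ is not a local minimizer of $g$. Take $(z,z^*)\in N_g=T$ with $\langle z^*,x-z\rangle>0$, and approximants $(z_n,z_n^*)$. Lemma 2.1 i) and $\Gamma$-convergence give
$$\liminf g_n(x_n)\ge\liminf g_n(z_n)\ge g(z).$$
By Proposition 3.2 i) we may let $z\to x$. The lower semicontinuity of $g$ then yields (M2) at $x$.

There remains at most one point, the strict global minimizer of $g$. If it exists, put $\gamma=\min g$ and compose $\varphi_n$ with the rescaling $t\mapsto\max\{t,\gamma+(t-\gamma)/n\}$. On their domains, the new functions differ from $\max\{g_n,\gamma\}$ by at most $6/n$. Hence they satisfy (M1) and (M2), with limit $g$, at every point. □

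The only obstruction to convergence of the whole sequence is nonuniqueness of the sublevel sets.

**Corollary 3.5.** *Let $X$ be separable and reflexive, and let $g\in\mathcal E(K)$. The following are equivalent:*

i) *whenever $f_n\in\mathcal Q(K)$ and $N_{f_n}$ converges graphically to $N_g$, there are rescalings $\varphi_n$ such that $\varphi_n\circ f_n$ Mosco converges to $g$;*

ii) *every $h\in\mathcal E(K)$ with $N_h=N_g$ satisfies $S_h(x)=S_g(x)$ for all $x\in K$.*

*Proof.* Assume i), and apply it to the constant sequence $f_n=h$. Let $h(x)<h(y)$, and take $y_n\to y$ as in (M1). Then $h(x)<h(y_n)$ for large $n$, and so
$$h(x)<h(y)\quad\Longrightarrow\quad g(x)\le g(y).\tag{3.4}$$
This implication and its contrapositive give $S_h^<(x)\subseteq S_g(x)$ and $S_g^<(x)\subseteq S_h(x)$ for all $x\in K$. Now ii) follows from (2.2).

Assume ii), and let $(f_n)$ be as in i). Choose countably many open balls $B_j$ centered in $K$, such that each point of $K$ lies in arbitrarily small ones and
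$$t_j:=\inf_{B_j}g=\min_{\overline{B_j}}g.$$
This is possible because, for a fixed center, monotonicity in the radius shows that equality fails for at most countably many radii. The numbers $\lambda_{j,n}=\min_{\overline{B_j}}f_n$ are finite for large $n$. We claim that, along any subsequence,
$$t_j<g(y),\quad y_n\rightharpoonup y\quad\Longrightarrow\quad\lambda_{j,n}<f_n(y_n)\ \text{ for large }n.\tag{3.5}$$

If not, Theorem 3.4 gives a subsequence along which the inequality fails and suitable rescalings Mosco converge to some $h$ as in ii). Choose $x\in B_j$ with $g(x)<g(y)$. Then $h(x)<h(y)$, so (M1) and (M2) provide $x_n\in B_j$ with $f_n(x_n)<f_n(y_n)$ for large $n$. This contradiction proves (3.5).

Weak cluster points of minimizers of $f_n$ on $\overline{B_j}$ satisfy $g\ge t_j$. Hence (3.5) shows that $t_i<t_j$ implies $\lambda_{i,n}<\lambda_{j,n}$ for large $n$. Let $\varphi_n$ be given by Lemma 2.3.

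If $x\in B_j$, the minimum of $\varphi_n\circ f_n$ on $\overline{B_j}$ tends to $t_j\le g(x)$, and a diagonal argument gives (M1). If $y\in K$ is not a minimizer of $g$, then $g(y)=\sup\{t_j:t_j<g(y)\}$, so (M2) at $y$ follows from (3.5). At a minimizer it follows from $\varphi_n\ge\inf_jt_j$, and outside $K$ it is immediate. □

In the convex theory, graph convergence can be tested on proximal points. Here their place is taken by minimizers over balls of a fixed radius.

**Proposition 3.6.** *Let $X$ be a Hilbert space, $r>0$ and $f_n\in\mathcal Q(X)$. Let $M_n(z)$ be the set of minimizers of $f_n$ on $\overline B(z,r)$. Write $M_n(z)\to y$ if $\sup\{\|x-y\|:x\in M_n(z)\}\to0$.*

i) *If $M_n(z)$ converges to a point for every $z\in X$, then $T=\operatorname{Li}N_{f_n}$ is maximal quasimonotone on $X$. In particular, if $X$ is separable, Theorem 3.4 (b) holds.*

ii) *Let $g\in\mathcal E(X)$ and $N_g\subseteq\operatorname{Li}N_{f_n}$. If $B(z,r)$ contains no global minimizer of $g$, then $M_n(z)$ converges to the unique minimizer of $g$ on $\overline B(z,r)$.*

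*Proof.* i) The operator $T$ is quasimonotone, and its nonempty values are cones. Suppose that $M_n(z)\to y$. For large $n$ the minimum value is finite, since otherwise $M_n(z)$ is the whole ball. The projection $y_n$ of $z$ onto $M_n(z)$ is also its projection onto $S_{f_n}(y_n)$. Hence $z-y_n\in N_{f_n}(y_n)$, and $z-y\in T(y)$.

The set $\{x:0\in T(x)\}$ consists of the limits of points of $\operatorname{dom}f_n$. It is closed and convex and meets every closed ball of radius $r$, so it equals $X$. It remains to show that $x^*\in T(x)$ whenever $x^*\in T^\nu(x)$ and $\|x^*\|=r$.

Put $z=x+x^*$, and let $y$ be as above. If $y=x$, we are done. Otherwise $\|y-z\|\le r$ gives $\langle x^*,y-x\rangle>0$. If $\|y-z\|=r$, then likewise $\langle z-y,x-y\rangle>0$, contrary to $x^*\in T^\nu(x)$. If $\|y-z\|<r$, then $M_n(z)$ eventually lies in the open ball, so by convexity it is a whole sublevel set of $f_n$. Projecting $x$ onto it gives $x-y\in T(y)$, which is again a contradiction.

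ii) For $0<\rho\le r$, let $u_\rho$ minimize $g$ on $\overline B(z,\rho)$. Since $B(z,r)$ contains no local minimizer, $S_g(u_\rho)$ misses $B(z,\rho)$. Thus $u_\rho$ is the projection of $z$ onto this sublevel set. In particular it is unique, $\|z-u_\rho\|=\rho$, and $z-u_\rho\in N_g(u_\rho)$.

Let $\rho<r$ and $x_n\in M_n(z)$. The first components of approximants of $(u_\rho,z-u_\rho)$ eventually lie in $B(z,r)$. Lemma 2.1 i), applied along subsequences, therefore gives $\limsup\langle z-u_\rho,x_n-u_\rho\rangle\le0$. Since
$$\|x_n-u_\rho\|^2=\|x_n-z\|^2-\rho^2+2\langle z-u_\rho,x_n-u_\rho\rangle,$$
we obtain $\limsup\|x_n-u_\rho\|^2\le r^2-\rho^2$. The same identity gives $\|u_r-u_\rho\|^2\le r^2-\rho^2$. Letting $\rho\to r$, we conclude that $x_n\to u_r$. □

**Remark 3.7.** Condition (a) of Theorem 3.4 also holds in the following two situations.

1. The $f_n\in\mathcal Q(X)$ are Gâteaux differentiable, and their normalized gradients converge strongly, at each point of a dense set, to a continuous map $v:X\to X^*\setminus\{0\}$. Then $\mathbb R_+v\subseteq\operatorname{Li}N_{f_n}$, so $v$ is quasimonotone, and $\mathbb R_+v$ is maximal by [6, Proposition 3.7].
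2. The pairs $(x_i,x_i^*)$ are dense in $N_g$, where $g\in\mathcal E(K)$, and $f_n\in\mathcal Q(K)$ is any function with $x_i^*\in N_{f_n}(x_i)$ for $i\le n$. This is an infinite dimensional form of the problem of recovery from finitely many observations considered in [14].

**Example 3.8.** On $\mathbb R$, the functions $|x|$ and $\max\{x,-2x\}$ belong to $\mathcal E(\mathbb R)$ and have the same normal cone operator. By (3.4) and (2.2), no rescaling of a sequence alternating between them converges to a member of $\mathcal E(\mathbb R)$. So subsequences are needed in Theorem 3.4.

Moreover, $N_{f_n}$ cannot be replaced by $N^a_{f_n}$ in (a). Let every $f_n$ equal $0$ at the origin and $1$ elsewhere. Then $N^a_{f_n}$ is the normal cone operator of the norm, but every limit of rescalings is constant on $X\setminus\{0\}$.

## 4. Convergence to a convex function

In this section $X$ is an arbitrary Banach space. The limit function satisfies the following assumption.

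**(H)** *$f$ is proper, lsc and convex, $\operatorname{dom}f$ is dense in $X$, and $f$ has two continuous affine minorants with linearly independent linear parts.*

The last condition says that $f$ is not a function of a single continuous linear functional. It implies that $f$ is not bounded above on any closed hyperplane. The Dirichlet energy and the total variation on $L^2(0,1)$ satisfy (H), although their sublevel sets have empty interior.

Following the terminology of [12], an *ascending path* for $f$ from $x_0$ to $x_m$, where $m\ge1$, consists of pairs $(x_i,x_i^*)\in\partial f$, $0\le i<m$, such that
$$\langle x_i^*,x_{i+1}-x_i\rangle>0,\qquad 0\le i<m.$$
We show that these paths detect the ordering of the values of $f$. The first step below is a convex version, in Banach spaces, of Mas-Colell's recoverability theorem [13]. The second removes continuity by adding a ball to the sublevel sets, an operation studied in [17].

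**Proposition 4.1.** *Assume (H), and let $\inf f<f(a)<f(b)\le+\infty$. Then every neighborhood of $a$ contains the initial point of an ascending path to $b$.*

*Proof. Step 1: $f$ is finite and continuous.* Let $U$ be the set of endpoints of ascending paths starting at $a$. Then $U$ is the union of the half-spaces $\{x:\langle y^*,x-y\rangle>0\}$ with $y\in U\cup\{a\}$ and $y^*\in\partial f(y)$. Moreover, $f>f(a)$ on $U$. Thus $A=X\setminus U$ is closed and convex and contains $S_f(a)$. After a translation we may assume that $f(0)<f(a)$, so that $0\in\operatorname{int}A$. Since $f$ has a nonzero subgradient at $a$, we have $a\in\operatorname{bd}A$.

Let $z\in\operatorname{bd}A$, and choose $y_k\in U$ with $y_k\to z$ and $y_k^*\in\partial f(y_k)$. The sequence $(y_k^*)$ is bounded, and any of its weak$^*$ cluster points satisfies
$$z^*\in\partial f(z)\cap N_A(z).\tag{4.1}$$

Let $p$ be the gauge of $A$. We claim that $u(w)=f(w/p(w))$ is constant on every segment contained in $\{p>0\}$. Parametrize the segment affinely by $w(s)$, and put $z(s)=w(s)/p(w(s))\in\operatorname{bd}A$. This is a Lipschitz curve in a finite dimensional subspace, and $f\circ z$ is Lipschitz.

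Let $s$ be an interior parameter at which both are differentiable, and take $z^*$ as in (4.1) at $z(s)$. At $s$, the function $\langle z^*,z(\cdot)\rangle$ has a maximum and $f(z(\cdot))-\langle z^*,z(\cdot)\rangle$ has a minimum. Hence $(f\circ z)'(s)=0$. This holds for almost every $s$, which proves the claim.

The set $\{p>0\}$ is the union of the half-spaces $\{\langle v^*,\cdot\rangle>0\}$, where $v^*\ne0$ ranges over the polar set $A^\circ=\{v^*:\sup_Av^*\le1\}$. By the claim, $u$ is constant on each of them. If $A^\circ$ were contained in a line, $A$ would be a half-space or a slab, and $f$ would be constant on a hyperplane bounding it. This is excluded by (H), so there are linearly independent $v_1^*,v_2^*\in A^\circ$.

The half-spaces of $v_1^*$ and $v_2^*$ meet, and each of the other half-spaces meets at least one of these two. Hence $u$ is constant, that is, $f=f(a)$ on $\operatorname{bd}A$. Choose $d$ with $\langle v_1^*,d\rangle>0>\langle v_2^*,d\rangle$. Every point of $A$ lies on a segment parallel to $d$ with endpoints in $\operatorname{bd}A$. By convexity $f\le f(a)$ on $A$, and therefore $b\in U$.

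*Step 2: the general case.* For $r>0$ put
$$F(z)=\inf\{f(x):x\in B(z,r)\}.$$
The function $F$ is convex and upper semicontinuous. It is finite, because $f$ has dense domain and a continuous affine minorant. Hence it is continuous. Each continuous affine minorant of $f$, lowered by a constant, minorizes $F$, so $F$ satisfies (H). Also $\inf F=\inf f$ and $F\le f$, and $F\to f$ pointwise as $r\to0$. For small $r$, therefore,
$$\inf F<F(a)\le f(a)<F(b).$$
Step 1 gives an ascending path $(z_i,z_i^*)$ for $F$ from $z_0=a$ to $z_m=b$.

Let $\varepsilon>0$. For $i<m$ choose $x_i\in B(z_i,r)$ with $f(x_i)<F(z_i)+\varepsilon^2$, and set $x_m=b$. For $i<m$, $y\in X$ and $\|v\|<r$,
$$f(y)\ge F(y+v)\ge f(x_i)-\varepsilon^2+\langle z_i^*,y+v-z_i\rangle.\tag{4.2}$$
Taking $y=x_i$ and $v=z_{i+1}-x_{i+1}$, we get
$$\langle z_i^*,x_{i+1}-x_i\rangle\ge\langle z_i^*,z_{i+1}-z_i\rangle-\varepsilon^2.\tag{4.3}$$

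Taking $v=z_i-x_i$ in (4.2), we see that the Brøndsted–Rockafellar theorem applies. It gives a pair in $\partial f$ whose components are within $\varepsilon$ of $x_i$ and $z_i^*$. The points $x_i$ remain bounded as $\varepsilon\to0$. By (4.3), for small $\varepsilon$ these pairs form an ascending path for $f$ ending at $b$. It starts within distance $r+\varepsilon$ of $a$. □

**Lemma 4.2.** *Let $f$ be proper, lsc, convex and densely defined. Let $\tau>\inf f$, and let $\ell\le f$ be continuous and affine. If $(x_n)$ is bounded and $\inf_n\ell(x_n)>\tau$, there is $(z,z^*)\in\partial f$ such that $f(z)=\tau$ and $\inf_n\langle z^*,x_n-z\rangle>0$.*

*Proof.* Let $x^*$ be the linear part of $\ell$, and put $S=\{f\le\tau\}$. Choose $\eta>0$ with $\ell(x_n)\ge\tau+3\eta$ for all $n$. Next choose $y\in S$ with $\ell(y)\ge\sup_S\ell-\eta$, and $\delta>0$ with $\delta\|x_n-y\|\le\eta$ for all $n$. The Brøndsted–Rockafellar theorem gives $z\in S$ and $w^*\in N_S(z)$ with $\|z-y\|\le\eta/\delta$ and $\|w^*-x^*\|\le\delta$. Then
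$$\langle w^*,x_n-z\rangle\ge\ell(x_n)-\ell(z)-\delta\|x_n-z\|\ge\eta.$$

The point $z$ maximizes $w^*$ on the convex set $\operatorname{dom}f$ under the constraint $f\le\tau$, and Slater's condition holds. So there is a multiplier $\mu\ge0$ with
$$\langle w^*,x-z\rangle\le\mu(f(x)-\tau)\qquad\forall x\in\operatorname{dom}f.$$
Since $w^*\ne0$ and the domain is dense, $\mu>0$. Taking $x=z$ gives $f(z)=\tau$, and $z^*=w^*/\mu$ has the required properties. □

**Theorem 4.3.** *Let $X$ be a Banach space, let $f$ satisfy (H), and let $f_n\in\mathcal Q(X)$. The following are equivalent:*

(a) $\partial f\subseteq\operatorname{Li}N_{f_n}$;

(b) *there are rescalings $\varphi_n$ such that $\varphi_n\circ f_n$ slice converges to $f$.*

*Proof.* Assume (b). Let $(x,x^*)\in\partial f$, and take $x_n\to x$ as in (M1). Condition (S), with $\ell=f(x)+\langle x^*,\cdot-x\rangle$, shows that the numbers $\eta_n$ in (3.1) tend to zero. Lemma 2.2 gives (a).

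Assume (a). Let $(t_j)$ enumerate the rationals greater than $\inf f$. Apply Lemma 4.2 to a nonconstant affine minorant and a suitable constant sequence. This gives $(y_j,y_j^*)\in\partial f$ with $f(y_j)=t_j$ and $y_j^*\ne0$. Fix approximants $(y_{j,n},y_{j,n}^*)\in N_{f_n}$, and put $\lambda_{j,n}=f_n(y_{j,n})$.

Applying Lemma 2.1 i) to each step of a path, we obtain the following comparison.

**(P)** *Suppose that an ascending path begins with the pair $(z,z^*)$ and ends at $b$. If $(z_n,z_n^*)$ are approximants of $(z,z^*)$ and $b_n\to b$, then $f_n(z_n)<f_n(b_n)$ for large $n$.*

We first deduce that
$$t_j<f(b),\quad b_n\to b\quad\Longrightarrow\quad\lambda_{j,n}<f_n(b_n)\ \text{ for large }n.\tag{4.4}$$
By density there is $w\in\operatorname{dom}f$ with $\langle y_j^*,w-y_j\rangle>0$. A point $a\in\,]y_j,w]$ close to $y_j$ satisfies $t_j<f(a)<f(b)$. Proposition 4.1 gives a path to $b$ starting at a point $z$ so close to $a$ that $\langle y_j^*,z-y_j\rangle>0$. Adding $(y_j,y_j^*)$ as the first pair and using (P) proves (4.4).

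In particular, $t_i<t_j$ implies $\lambda_{i,n}<\lambda_{j,n}$ for large $n$. Lemma 2.3 provides rescalings $\varphi_n\ge\inf f$ with $\varphi_n(\lambda_{j,n})\to t_j$. Put $g_n=\varphi_n\circ f_n$.

*Proof of (S).* Suppose that (S) fails for $\ell$ and a bounded sequence $(x_n)$. Along a subsequence we then have
$$g_n(x_n)\le\alpha<\beta\le\ell(x_n)$$
for some real $\alpha,\beta$, and necessarily $\alpha\ge\inf f$. Choose $j$ and $\tau$ with $\alpha<t_j<\tau<\beta$. Let $(z,z^*)$ be given by Lemma 4.2, with approximants $(z_n,z_n^*)$. By (4.4) and Lemma 2.1 i),
$$\lambda_{j,n}<f_n(z_n)<f_n(x_n)$$
for large $n$ in the subsequence. Along it $\liminf g_n(x_n)\ge t_j>\alpha$, a contradiction.

*Proof of (M1).* Let $L_j$ be the set of limits of sequences $(x_n)$ with $f_n(x_n)\le\lambda_{j,n}$ for large $n$. This set is closed and convex. By Proposition 4.1 and (P), with $b=y_j$ and $b_n=y_{j,n}$, it contains every $x$ such that $\inf f<f(x)<t_j$.

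It also contains every minimizer $x$ of $f$. Otherwise some open half-space $H$ contains $x$ and misses $L_j$. By (H), the open set $H\setminus\operatorname{argmin}f$ is nonempty, so it contains a point $w\in\operatorname{dom}f$. Since $f$ is continuous on $[x,w]$, it takes a value in $]\inf f,t_j[$ on this segment. The corresponding point lies in $H\cap L_j$, which is impossible.

Thus, whenever $f(x)<t_j$, there are $x_n\to x$ with $\limsup g_n(x_n)\le t_j$. A diagonal argument gives (M1). □

**Remark 4.4.** If the $f_n$ are convex, then $\mathbb R_+\partial f_n\subseteq N_{f_n}$. Hence (b) holds as soon as every $(x,x^*)\in\partial f$ is a limit of pairs $(x_n,s_nx_n^*)$ with $x_n^*\in\partial f_n(x_n)$ and $s_n\ge0$. The factors $s_n$ may depend arbitrarily on $(x,x^*)$. In the theorems of [1] and [2] one has $s_n=1$, and the rescalings reduce to additive constants.

**Remark 4.5.** Neither of the last two conditions in (H) can be omitted. On $\mathbb R^2$, take $f(x_1,x_2)=|x_1|$ and $f_n(x_1,x_2)=\max\{x_1,-2x_1\}$. Then (a) holds, while (b) fails by the argument giving (3.4), applied to the points $(3,0)$ and $(-2,0)$. Adding to all these functions the indicator of the strip $\{|x_2|\le1\}$ gives a counterexample in which only the density of the domain fails.

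We conclude by showing that Theorems 3.3 and 3.4 fail in every nonreflexive space, even for norms.

**Proposition 4.6.** *If $X$ is not reflexive, there are equivalent norms $f_n$ that Mosco converge to an equivalent norm $f$, while $N_f\not\subseteq\operatorname{Li}N_{f_n}$.*

*Proof.* By a theorem of James (see [15, Chapter 11]), the unit balls of $X$ and $X^*$ contain sequences $(e_j)$ and $(e_k^*)$ such that $\langle e_k^*,e_j\rangle$ equals $1/2$ for $k\le j$ and $0$ for $k>j$. Put
$$f_n(x)=\max\Big\{\tfrac18\|x\|,\ \max_{k\le n}|\langle e_1^*-e_k^*,x\rangle|\Big\},\qquad f=\sup_nf_n.$$
These are equivalent norms. Since the $f_n$ are weakly lsc and increase to $f$, they Mosco converge to it.

A weak$^*$ cluster point $u^*$ of $(e_k^*)$ vanishes at every $e_j$. The functional $\ell=e_1^*-u^*$ satisfies $\ell\le f$ and $\ell(e_n)=1/2$, whereas $f_n(e_n)\le1/8$. Lemma 4.2 gives $(z,z^*)\in\partial f\subseteq N_f$ with $f(z)=1/4$ and $\inf_n\langle z^*,e_n-z\rangle>0$. If this pair had approximants $(z_n,z_n^*)$, Lemma 2.1 i) would give $f_n(z_n)<1/8$ for large $n$. This contradicts (M2). □
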